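# How Much Can Learning Rate Warmup Accelerate Convergence? Tight Bounds for Every Length and Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent convergence analyses attribute the benefit of learning rate warmup to curvature that decreases during training. We show that warmup is needed even when the curvature is uniformly bounded, and we determine how much it gains. On convex $L$-smooth problems with initial distance $R$, the optimal error of a method that takes $T$ steps and stops warming up after $W$ of them is $\Theta(LR^2/(WT))$. Without warmup, therefore, no constant momentum and no decay schedule improves on the $1/T$ rate of gradient descent. We also give a formula, tight up to universal constants, for the error of every stable increasing-then-constant schedule under tuned momentum. A linear warmup gains a factor $\Theta(W^{1/3})$. A geometric warmup gains $\Theta(W/\log W)$, which is optimal. We extend the length bound to generalized smoothness, and show that the largest efficient batch size is proportional to $W$ up to a logarithm.

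## 1 Introduction

Training a model amounts to solving
$$\min_{w\in\mathbb R^d} f(w),$$
usually by a gradient method with a fixed momentum parameter and a time-varying learning rate $\eta_t$. Most schedules begin with a warmup, during which $\eta_t$ rises to its peak (He et al., 2016; Goyal et al., 2017). Its length and shape are set by experiment.

Liu et al. (2025) explain warmup through the $(\rho,K_0,K_\rho)$-smoothness condition
$$\|\nabla^2 f(w)\|\le K_0+K_\rho\,(f(w)-f^\star)^\rho. \tag{1}$$
Under (1), the safe step size of gradient descent (GD) grows as the loss falls. This explanation predicts no benefit when $K_\rho=0$, and its convex bounds contain the same term $K_0R^2/T$ with and without warmup. It also leaves out momentum, which Liu et al. list as future work. Three basic questions remain. Can warmup change the order of convergence on ordinary smooth problems? How does the gain depend on its length? Which shape is best?

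We answer these questions for convex objectives. The mechanism is unrelated to stability. Early gradients are large and can push the iterate against a weak signal that matters later. If later gradients never receive more weight than early ones, the rest of the run cannot undo this push.

The main contributions are the following.

1. **Length.** The optimal error with $W$ warmup steps is $\Theta(LR^2/(WT))$ for all $1\le W\le T$ (Theorems 2 and 3). A single instance gives the lower bound for all constant momentum parameters, all decay schedules, including adaptive ones, and all ways of averaging the iterates.

2. **Shape.** We assign to each schedule an explicit number $S$, its *gain*. With the best constant momentum, the worst-case error is $\Theta(\min\{LR^2,R^2/(S\sum_t\eta_t)\})$ (Theorems 1 and 4). This holds for Nesterov momentum, and for heavy-ball momentum when the Hessian is Lipschitz.

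3. **Generalized smoothness and noise.** We find the optimal dependence on $W$ under (1): for every $W$ when $\rho<1$, and for $W$ above an explicit threshold when $\rho\ge1$ (Theorem 5). We also relate warmup length to batch size (Section 5).

The resulting rates, for $2\le W\le T/2$, are as follows.

| Warmup | Worst-case error divided by $LR^2$ |
|---|---|
| None (best non-increasing schedule) | $\Theta(1/T)$ |
| Linear | $\Theta(1/(W^{1/3}T))$ |
| Polynomial of degree $p$ | $\Theta_p(1/(W^{p/(p+2)}T))$ |
| Geometric (best increasing schedule) | $\Theta(\log W/(WT))$ |
| Momentum may also be warmed up | $\Theta(1/(WT))$ |

## 2 Related Work

**Explanations of warmup.** Gilmer et al. (2022) and Kalra and Barkeshli (2024) link warmup to a reduction in sharpness. Liu et al. (2025) and Alimisis et al. (2025) formalize this link through (1). The former prove a nonconvex lower bound for GD with non-increasing steps, and the latter prove lower bounds for GD with a constant step. Riabinin et al. (2026) extend the approach to norm-constrained optimizers. In these works the benefit comes from loss-dependent curvature.

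Topollai and Choromanska (2026) study warmup duration through experiments and a quadratic model, and find that the best duration can grow with the horizon. Kondo and Iiduka (2025) analyze learning rates that grow together with the batch size. We know of no earlier matching bounds in terms of the length or shape of a warmup.

**Acceleration.** Nesterov (1983) attains the optimal rate $1/T^2$ with increasing momentum, and Lan (2012) treats noisy gradients. Tyurin (2026) and Lobanov (2026) obtain acceleration under generalized smoothness. Non-monotone step sizes can accelerate GD without momentum (Altschuler and Parrilo, 2025). None of these works limits the length of the warmup in the sense of Definition 1 below.

Heavy ball (Polyak, 1964) accelerates on quadratics, also with noise (Pan et al., 2024). It misses Nesterov's rate on general smooth convex functions (Goujaud et al., 2025; Ma and Zhang, 2026). For strongly convex functions with a Lipschitz Hessian and condition number $\kappa$, a recent preprint (arXiv:2612.10227) uses Verlet energies to halve the error in $O(\kappa^{3/4})$ heavy-ball steps.

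**Techniques.** Our lower bound builds on the chain quadratic of Nesterov (2018). The one-step inequalities for Nesterov momentum are standard (Beck and Teboulle, 2009). The trapezoid rule was used for heavy ball by Marumo and Takeda (2025), and our heavy-ball energy is of Verlet type. Constant friction with exponentially growing gradient weight appears in continuous time in Wibisono et al. (2016). The new ingredients are the instances that penalize a short or abrupt warmup and the summation argument that handles arbitrary shapes.

## 3 The Length and the Gain of a Warmup

Let $\mathcal F(L,R)$ be the set of pairs $(f,w_0)$, in any dimension, such that $f$ is convex, $\nabla f$ is $L$-Lipschitz, and some minimizer satisfies $\|w_0-w^\star\|\le R$. Let $\mathcal F_{\rm H}(L,R)$ be the subset on which $\nabla^2f$ exists and is $(L/R)$-Lipschitz. An $M$-Lipschitz Hessian is covered by replacing $L$ with $\max\{L,MR\}$.

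For $\beta\in[0,1)$ and $w_{-1}=w_0$, put $y_t=w_t+\beta(w_t-w_{t-1})$. Nesterov and heavy-ball momentum are
$$w_{t+1}=y_t-\eta_t\nabla f(y_t),\tag{NAG}$$
$$w_{t+1}=y_t-\eta_t\nabla f(w_t).\tag{HB}$$

### 3.1 The Length of a Warmup

We define warmup through the weight that the output gives to each gradient.

**Definition 1.** A *run* of length $T$ consists of query points $x_0=w_0,x_1,\dots,x_{T-1}$ and an output $x_T$ such that
$$x_t=w_0-\sum_{s<t}P_{t,s}\nabla f(x_s),\qquad P_{t,s}\ge0 .$$
It has *warmup length at most $W$* if $P_{T,W-1}\ge P_{T,W}\ge\dots\ge P_{T,T-1}$.

The case $W=1$ means no warmup, and $W=T$ imposes no monotonicity. The weights may be arbitrarily large and may depend on $f$ in any way.

**Lemma 1.** Suppose that $\eta_t\ge0$ for all $t$ and that $\eta_{W-1}\ge\dots\ge\eta_{T-1}$. Consider (NAG), (HB), or any method
$$w_{t+1}=w_t-\eta_t\sum_{j=0}^t c_j\nabla f(w_{t-j}),\qquad c_j\ge0. \tag{2}$$
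If the output is any convex combination of $w_0,\dots,w_T$, then the run has warmup length at most $W$.

The form (2) includes the momentum-buffer implementations of heavy-ball and Nesterov momentum used in deep learning libraries.

### 3.2 The Gain of a Schedule

A *warmup schedule* of length $W$ and peak $\eta$ is a sequence
$$0<\eta_0\le\eta_1\le\dots\le\eta_{W-1}=\dots=\eta_{T-1}=\eta .$$
Write $H_t=\sum_{s<t}\eta_s$.

**Definition 2.** The *gain* of the schedule is
$$S=\min_{0\le t<T}\ \max\Big\{\frac{H_t}{\eta_t},\ \frac1{\sqrt{L\eta_t}}\Big\}.$$

A large gain means that every step is small, either compared with the sum of the earlier steps or compared with $1/L$. In particular,
$$\eta_t\le \frac{H_t}{S}+\frac1{LS^2}\qquad\text{for all } t<T. \tag{3}$$

**Lemma 2.** Let $\eta=1/L$ and $W\ge2$. The formulas below specify $\eta_t$ for $t<W-1$.

1. The constant schedule has $S=1$.
2. The polynomial warmup $\eta_t=\eta\,((t+1)/W)^p$ with $p>0$ has $S=\Theta_p(W^{p/(p+2)})$.
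3. The two-level warmup $\eta_t=\eta'$ has $S=(W-1)^{1/3}$ for the best $\eta'$.
4. The geometric warmup $\eta_t=\eta\, q^{t-W+1}$ with $q=W^{2/(W-1)}$ has $S\ge W/(32\ln W)$.

Moreover, every warmup schedule of length $W\ge 2$ with any peak $\eta\le4/L$ satisfies $L\eta S\le 4W/\ln W$.

Multiplying a schedule by $\lambda\le1$ multiplies its gain by a factor in $[1,\lambda^{-1/2}]$. These orders therefore persist when the peak is any fixed fraction of $1/L$.

## 4 Theory of GD with Momentum

### 4.1 Upper Bounds

GD with steps $\eta_t\le1/L$ has error $O(R^2/H_T)$. Our first result says that momentum improves this bound by the factor $1/(1-\beta)$, as long as this factor is not too large compared with the gain.

**Theorem 1.** Take a warmup schedule with gain $S$, and let $1-\beta\ge\min\{1,10/S\}$. Run either (NAG) on $\mathcal F(L,R)$ with $\eta\le 1/L$, or (HB) on $\mathcal F_{\rm H}(L,R)$ with $\eta\le1/(6L)$. Then
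$$f(w_T)-f^\star\le\min\Big\{LR^2,\ \frac{15(1-\beta)R^2}{H_T}\Big\}.$$
For the largest admissible $\beta$, the error is at most $150R^2/(SH_T)$.

The schedule may contain jumps, and no restart or averaging is used. With a geometric warmup over half of the run, both methods reach error $O(LR^2\log T/T^2)$ at constant momentum. The logarithm disappears if the momentum may vary during the warmup.

**Theorem 2.** For all $1\le W\le T$ there is a method with predetermined weights and warmup length at most $W$ whose error on $\mathcal F(L,R)$ is at most $60LR^2/(WT)$.

### 4.2 Lower Bounds

Let $\psi$ be the convex function that vanishes on $(-\infty,0]$ and has
$$\psi'(x)=3x^2-2x^3 \ \text{ on } [0,1],\qquad \psi'(x)=1\ \text{ on }[1,\infty).$$
Then $0\le\psi'\le1$ and $0\le\psi''\le3/2$. Also, $\psi''$ is $6$-Lipschitz, and $\psi(x)=x-\tfrac12\ge x/2$ for $x\ge1$. The obstruction is already visible in two dimensions.

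**Example 1.** Let $f(u,v)=\psi(1+u)+\epsilon\,\psi(1-u-v)$ with $\epsilon=1/(2T)$, and start at the origin. The minimum value $0$ is attained at $(-1,2)$. The first term is steep, and descending it lowers $u+v$. The second term is a weak signal that asks $u+v$ to rise.

At step $0$, the first term contributes $-P_{T,0}$ to the final value of $u+v$. Its later contributions are nonpositive. The second term contributes at most $2\epsilon\sum_sP_{T,s}$, which is at most $P_{T,0}$ when there is no warmup. The output therefore has $u+v\le0$ and error at least $1/(4T)$, whatever the learning rates and the momentum are.

To handle a warmup of length $W$, we place the steep term at the far end of a chain of $2W$ coordinates. It then keeps pushing for $W$ steps after the warmup has ended.

**Theorem 3.** For all $1\le W\le T$ there is an instance in $\mathcal F_{\rm H}(L,R)$, of dimension $2W+1$, on which every run of length $T$ with warmup length at most $W$ satisfies
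$$f(x_T)-f^\star\ge 2^{-13}\,\frac{LR^2}{WT}.$$

By Theorem 2 this bound is tight. It follows that a method with nonnegative weights can attain the rate $1/T^2$ only if it warms up for a constant fraction of the run. Nesterov's original method does so through its increasing momentum. When the momentum is constant, the learning rate has to do it.

The next theorem shows that Theorem 1 is tight for each individual schedule.

**Theorem 4.** Take any warmup schedule with $W\le T/2$ and $\eta\le4/L$, and any $\beta\in[0,1)$. There is a one-dimensional instance in $\mathcal F_{\rm H}(L,R)$ on which both (NAG) and (HB) satisfy
$$f(w_T)-f^\star\ge2^{-17}\min\Big\{LR^2,\ \frac{R^2}{SH_T}\Big\}.$$

The condition $\eta\le4/L$ includes every peak at which either method is stable on $Lw^2/2$.

Since $\eta T/2\le H_T\le\eta T$, Theorems 1 and 4 and Lemma 2 give the three middle rows of the table in Section 1. They also show that no warmup schedule in this range beats the geometric one by more than a constant. Equivalently, to obtain a speedup $A$ from momentum, a linear warmup needs $\Theta(A^3)$ steps, whereas a geometric warmup needs $\Theta(A\log A)$.

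### 4.3 Generalized Smoothness

Fix $\rho,K_0>0$ and $K_\rho\ge0$. Consider convex $C^2$ functions that satisfy (1) and have a minimizer within distance $R$ of $w_0$. Let $\mathcal E(W,T)$ be the optimal worst-case error of a method whose runs have length $T$ and warmup length at most $W$.

**Theorem 5.** Let $1\le W\le T$.

1. If $\rho<1$, then
$$\mathcal E(W,T)=\Theta_\rho\left(\frac WT\left[\frac{K_0R^2}{W^2}+\Big(\frac{K_\rho R^2}{W^2}\Big)^{\frac1{1-\rho}}\right]\right).$$
2. If $\rho\ge1$, restrict the class to $f(w_0)-f^\star\le\Delta$. There is a constant $C_\rho$ such that $\mathcal E(W,T)=\Theta(K_0R^2/(WT))$ whenever
$$W\ge C_\rho R\sqrt{K_0/\Delta+K_\rho\Delta^{\rho-1}}\ \ln\big(e+K_\rho\Delta^\rho/K_0\big).$$

In both cases, $\mathcal E(W,T)$ has the order of $(W/T)\,\mathcal E(W,W)$. Acceleration lasts as long as the warmup, and afterwards the optimal worst-case error decays like $1/T$. For $\rho<1$, the decreasing curvature studied by Liu et al. (2025) raises the gain on the $K_\rho$ term from $W$ to $W^{(1+\rho)/(1-\rho)}$.

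## 5 Theory of SGD with Momentum

We now replace $\nabla f(y_t)$ in (NAG) by a random vector $g_t$.

**Assumption 1.** Conditionally on the past, $\mathbb Eg_t=\nabla f(y_t)$ and $\mathbb E\|g_t-\nabla f(y_t)\|^2\le\sigma^2$, where $\sigma>0$.

**Theorem 6.** Suppose that Assumption 1 holds and $(f,w_0)\in\mathcal F(L,R)$. Take a warmup schedule with $W\le T/2$, peak $\eta\le1/L$ and gain $S$. Run stochastic (NAG) with $1-\beta=\min\{1,10/S\}$ and steps $\lambda\eta_t$, where
$$\lambda=\min\Big\{1,\frac{(1-\beta)R}{2\sigma\sqrt{\eta H_T}}\Big\}.$$
Then the average $\bar w=H_T^{-1}\sum_{t<T}\eta_tw_t$ satisfies
$$\mathbb Ef(\bar w)-f^\star\le\frac{75R^2}{SH_T}+\frac{43\sigma R}{\sqrt T}.$$

Linear warmup was introduced for large-batch training (Goyal et al., 2017), and we can now quantify this use. Suppose that $N=BT$ independent gradient samples, each of variance at most $\sigma^2$, are averaged in batches of size $B$. The optimal statistical rate is $\sigma R/\sqrt N$ (Nemirovski and Yudin, 1983). How large can $B$ be without losing this rate?

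**Corollary 1.** Let $B_0=\sigma\sqrt N/(LR)$.

1. Suppose that a method, when given exact gradients, has warmup length at most $W$. If it guarantees expected error at most $C\sigma R/\sqrt N$ on $\mathcal F(L,R)$ for all such noise, then $B\le2^{13}C\,WB_0$.
2. If $2\le W\le T/2$ and $B\le (W/\ln W)B_0$, then (NAG) with a geometric warmup, tuned as in Theorem 6, attains expected error $O(\sigma R/\sqrt N)$.

## 6 Conclusion

On smooth convex problems, a warmup of $W$ steps can gain a factor of order $W$ and no more. At constant momentum, Definition 2 tells how much of this factor a given schedule obtains. Neither fact requires the curvature to decrease during training.

These are worst-case results for convex objectives. Under strong convexity with a known modulus, Nesterov momentum accelerates without warmup. Theorem 3 covers both common conventions for combining momentum with a varying learning rate, but the results on shape are proved for (NAG) and (HB) as written, without a decay phase. Adam and gradient clipping can raise the effective step size on their own, so Lemma 1 does not apply to them. It remains open how much explicit warmup they need.

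## A Proofs for Section 3

Let $g_s$ be the gradient used at step $s$, and put $\tau_j=\sum_{i=0}^{j-1}\beta^i$. Unrolling (NAG) or (HB) gives
$$w_t=w_0-\sum_{s<t}\eta_s\tau_{t-s}\,g_s,\qquad y_t=w_0-\sum_{s<t}\eta_s\tau_{t-s+1}\,g_s. \tag{4}$$

### A.1 Proof of Lemma 1

For $s<t$, the weight of $g_s$ in $w_t$ is $\eta_s\tau_{t-s}$ under (NAG) and (HB), and $\sum_{j=0}^{t-1-s}c_j\eta_{s+j}$ under (2). For $s\ge t$ it is zero. In each case it is nonnegative, and non-increasing in $s$ for $s\ge W-1$. Convex combinations preserve both properties. The query points $y_t$ also have nonnegative weights, by (4). ∎

### A.2 Proof of Lemma 2

On the plateau, $\eta_t$ is constant and $H_t$ increases. Hence the minimum in Definition 2 is attained at some $t\le W-1$. Part 1 follows from the term $t=0$.

*Part 2.* Put $i=t+1\le W$. Then
$$\frac i{p+1}-1\le \frac{H_t}{\eta_t}\le i,\qquad \frac1{\sqrt{L\eta_t}}=\Big(\frac Wi\Big)^{p/2}\ge1 .$$
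The maximum of the two quantities is therefore $\Theta_p(\max\{i,(W/i)^{p/2}\})$. These two terms balance at $i=W^{p/(p+2)}$.

*Part 3.* The minimum is attained at $t=0$ or $t=W-1$, so
$$S=\min\big\{(L\eta')^{-1/2},\ \max\{(W-1)L\eta',1\}\big\}.$$
This is largest for $L\eta'=(W-1)^{-2/3}$.

*Part 4.* Since $\ln q\le2$, we have $q-1\le4\ln q\le16\ln W/W$. If $q^t\ge2$, then
$$H_t/\eta_t=(1-q^{-t})/(q-1)\ge W/(32\ln W).$$
If $q^t<2$, then $(L\eta_t)^{-1/2}\ge W/\sqrt2$.

*The final claim.* Put $J_t=H_t+1/(LS)$. By (3), $\eta_t\le J_t/S$, so $J_{t+1}\le(1+1/S)J_t$. Thus
$$L\eta S\le LJ_{W-1}\le e^{W/S}/S.$$
If $S\ge W/\ln W$, the right side is at most $\ln W\le4W/\ln W$. Otherwise $L\eta S\le4S\le4W/\ln W$. ∎

## B Proofs for Section 4.1

Write $\theta=1-\beta$, $\Delta_t=f(w_t)-f^\star$ and $v_t=w_t-w_{t-1}$. Define
$$z_t=w_t+\frac\beta\theta v_t,\qquad Z_t=\frac12\|z_t-w^\star\|^2,\qquad V_t=\frac{\|v_t\|^2}{\eta_{t-1}}\quad(V_0=0).$$
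Both methods satisfy $v_{t+1}=\beta v_t-\eta_tg_t$. Hence
$$y_t=(1-\theta)w_t+\theta z_t,\qquad z_{t+1}=z_t-\frac{\eta_t}\theta g_t,\qquad w_{t+1}=(1-\theta)w_t+\theta z_{t+1}. \tag{5}$$

Each increase of the learning rate enlarges the usual potential function. The next lemma charges this cost to the dissipation at earlier steps, which is possible because the energy $E_t$ is monotone up to noise.

**Lemma 3.** Let $0<\eta_0\le\dots\le\eta_{k-1}\le\eta$ satisfy $\eta_t\le\frac\theta{10}H_t+b$. Suppose that $Z_t\ge0$ and $0\le U_t\le E_t$ for $t\le k$, and that for $t<k$,
$$E_{t+1}\le E_t+2\eta_t\sigma^2, \tag{6}$$
$$\theta^2(Z_{t+1}-Z_t)+\eta_t(U_{t+1}-U_t)\le-\frac\theta5\eta_tE_t+2\eta_t^2\sigma^2. \tag{7}$$
Then
$$\theta^2Z_k+\frac\theta{10}\sum_{t<k}\eta_tE_t\le\theta^2Z_0+bE_0+6\eta\sigma^2H_k .$$

*Proof.* Replacing $b$ by $\min\{b,\eta\}$ preserves the hypothesis, so assume $b\le\eta$. Set $\eta_{-1}=0$. Summing (7) by parts and using $0\le U_t\le E_t$ gives
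$$\theta^2Z_k+\frac\theta5\sum_{t<k}\eta_tE_t\le\theta^2Z_0+\sum_{t<k}(\eta_t-\eta_{t-1})E_t+2\eta\sigma^2H_k .$$
For $-1\le t<k$, let $C_t=\min\{\eta,\frac\theta{10}H_{t+1}\}$ and $D_t=b+C_t-\eta_t$. Then $D_{-1}=b$ and $0\le D_t\le2\eta$. Since $C_t-C_{t-1}\le\frac\theta{10}\eta_t$, we have
$$\eta_t-\eta_{t-1}\le\frac\theta{10}\eta_t+D_{t-1}-D_t .$$
Finally, by (6),
$$\sum_{t<k}(D_{t-1}-D_t)E_t=bE_0+\sum_{t=0}^{k-2}D_t(E_{t+1}-E_t)-D_{k-1}E_{k-1}\le bE_0+4\eta\sigma^2H_k .$$
Combining the three displays proves the lemma. ∎

**Lemma 4.** In either setting of Theorem 1, replace the condition on $\beta$ by the assumption that, for some $b>0$,
$$\eta_t\le\frac\theta{10}H_t+b\quad(t<T),\qquad 2b\Delta_0\le\theta^2R^2. \tag{8}$$
Then $\Delta_T\le\min\{2\Delta_0,\ 15\theta R^2/H_T\}$.

*Proof.* It suffices to find $E_t$ and $U_t$ with $\Delta_t\le U_t\le E_t$ and $E_0\le2\Delta_0$ that satisfy (6) and (7) with $\sigma=0$. Lemma 3 then gives
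$$\theta^2Z_k+\frac\theta{10}\sum_{t<k}\eta_tE_t\le\frac32\theta^2R^2, \tag{9}$$
and the claim follows from the case $k=T$ because $E_t$ is non-increasing.

**Nesterov momentum.** We include the noise for later use. When $\sigma>0$, the inequalities hold in conditional expectation. Since $\eta_t\le1/L$, smoothness gives
$$f(w_{t+1})\le f(y_t)-\frac{\eta_t}2\|\nabla f(y_t)\|^2+\frac{\eta_t}2\sigma^2. \tag{10}$$
Let $x$ be any point determined by the past. Expanding $\|w_{t+1}-x\|^2$ and using convexity, we obtain
$$f(w_{t+1})+\frac{\|w_{t+1}-x\|^2}{2\eta_t}\le f(x)+\frac{\|y_t-x\|^2}{2\eta_t}+\eta_t\sigma^2 .$$
First take $x=w_t$, and use $\eta_t\ge\eta_{t-1}$ and $\beta^2\le1-\theta$. Then take $x=(1-\theta)w_t+\theta w^\star$, and use (5) and convexity. This yields
$$\Delta_{t+1}+\tfrac12V_{t+1}\le\Delta_t+\tfrac{1-\theta}2V_t+\eta_t\sigma^2, \tag{11}$$
$$\Delta_{t+1}+\frac{\theta^2}{\eta_t}Z_{t+1}\le(1-\theta)\Delta_t+\frac{\theta^2}{\eta_t}Z_t+\eta_t\sigma^2. \tag{12}$$
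Set $E_t=2\Delta_t+V_t$ and $U_t=2\Delta_t+V_t/2$. Inequality (11) implies (6). The sum of (11) and (12), multiplied by $\eta_t$, implies (7), even with $\theta/2$ in place of $\theta/5$.

**Heavy-ball momentum.** Set
$$\Psi_t=(1+\beta)\Delta_t-\beta\langle g_t,v_t\rangle-\tfrac\theta4V_t,\qquad E_t=\Psi_t+V_t,\qquad U_t=\Psi_t+\tfrac12V_t .$$
We have $\|g_t\|^2\le2L\Delta_t$ and $L\eta\le1/6$, so
$$|\langle g_t,v_t\rangle|\le\frac{\|g_t\|^2}{4L}+L\|v_t\|^2\le\frac{\Delta_t}2+\frac{V_t}6 .$$
It follows that $\Delta_t\le U_t\le E_t\le5(\Delta_t+V_t/4)$. Also $E_0=(1+\beta)\Delta_0\le2\Delta_0$.

We first show that (6) and (7) hold at any step for which
$$\|v_{t+1}\|\le5\theta R. \tag{13}$$
Smoothness and the error bound for the trapezoid rule give
$$\Delta_{t+1}-\Delta_t\le\langle g_t,v_{t+1}\rangle+\frac L2\|v_{t+1}\|^2,$$
$$\Delta_{t+1}-\Delta_t\le\frac12\langle g_t+g_{t+1},v_{t+1}\rangle+\frac L{12R}\|v_{t+1}\|^3 .$$
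Add these with weights $\theta$ and $2\beta$, whose sum is $1+\beta$. Under (13), the remainders total at most $\frac43\theta L\eta_tV_{t+1}\le\frac\theta4V_{t+1}$. Therefore
$$\Psi_{t+1}-\Psi_t\le I_t+\tfrac\theta4V_t,\qquad I_t:=\langle g_t,\beta v_t+v_{t+1}\rangle .$$

We bound $I_t$ in two ways. From $\eta_tg_t=\beta v_t-v_{t+1}$ we get $I_t\le\beta^2V_t-V_{t+1}$. Thus $E_{t+1}-E_t\le-\frac34\theta V_t$, which implies (6).

Next, $(z_t+z_{t+1})/2=w_t+(\beta v_t+v_{t+1})/(2\theta)$. By (5) and convexity,
$$\frac{\theta^2}{\eta_t}(Z_{t+1}-Z_t)=-\theta\langle g_t,w_t-w^\star\rangle-\frac{I_t}2\le-\theta\Delta_t-\frac{I_t}2 .$$
Since $U_t=(E_t+\Psi_t)/2$, we conclude that
$$\frac{\theta^2}{\eta_t}(Z_{t+1}-Z_t)+U_{t+1}-U_t\le-\theta\Big(\Delta_t+\frac{V_t}4\Big)\le-\frac\theta5E_t,$$
which is (7).

It remains to prove (13) by induction. Suppose that it holds for all $t<k$, where $0\le k<T$. Then (9) holds at every index up to $k$, so $z_0,\dots,z_k$ lie within $\sqrt3R$ of $w^\star$. By (5), $w_k$ is a convex combination of these points. Hence
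$$\|\beta v_k\|=\theta\|z_k-w_k\|\le2\sqrt3\,\theta R .$$
By (8), (9) and the monotonicity of $E_0,\dots,E_k$,
$$\eta_k\Delta_k\le\Big(\frac\theta{10}H_k+b\Big)E_k\le\frac52\theta^2R^2 .$$
Consequently $\eta_k^2\|g_k\|^2\le2L\eta_k\cdot\eta_k\Delta_k\le\theta^2R^2$. This gives $\|v_{k+1}\|\le(2\sqrt3+1)\theta R\le5\theta R$. ∎

### B.1 Proof of Theorem 1

Take $b=\theta^2/L$. The first condition in (8) follows from (3) if $\theta\ge10/S$, and from $\eta_t\le1/L$ if $\theta=1$. The second follows from $\Delta_0\le LR^2/2$. Now apply Lemma 4. ∎

### B.2 Proof of Theorem 2

Nesterov's *classical scheme* is (5) with $z_0=w_0$, $g_t=\nabla f(y_t)$, $\eta_t=1/L$, and $\theta$ replaced by $\theta_t=2/(t+2)$. Inequality (12) involves only one step, so it still holds. Dividing it by $\theta_t^2$ gives
$$\frac{(t+2)^2}4\Delta_{t+1}+LZ_{t+1}\le\frac{t(t+2)}4\Delta_t+LZ_t .$$
Telescope this, and recall that $w_k$ is a convex combination of $z_0,\dots,z_k$. We obtain
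$$\Delta_k\le\frac{2LR^2}{(k+1)^2},\qquad\|w_k-w^\star\|\le R. \tag{14}$$

Run this scheme for $W-1$ steps. From its last iterate, run (NAG) for $T-W+1$ steps with zero initial velocity, step $1/L$ and $\theta=\min\{1,2/W\}$. All weights are nonnegative, and $P_{T,s}=\tau_{T-s}/L$ for $s\ge W-1$. The warmup length is therefore at most $W$.

The second phase starts within $R$ of $w^\star$, with gap at most $L\theta^2R^2/2$. This follows from (14) if $W\ge2$, and from smoothness if $W=1$. Lemma 4 with $b=1/L$ bounds the final error by
$$\min\Big\{\frac{4LR^2}{W^2},\ \frac{30LR^2}{W(T-W+1)}\Big\}\le\frac{60LR^2}{WT}.$$
Here we use the first term when $W>T/2$ and the second otherwise. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 3

**The instance.** Let $n=2W$ and $\epsilon=1/(8WT)$. Let $a=(n^{-1/2},\dots,n^{-1/2},1)\in\mathbb R^{n+1}$, so that $\|a\|^2=2$. For $u\in\mathbb R^{n+1}$, define
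$$Q(u)=\frac12\sum_{i=1}^{n-1}\big(u_i-u_{i+1}+n^{-3/2}\big)^2+n^{-2}\psi(1+\sqrt n\,u_n),$$
$$F(u)=Q(u)+\epsilon\,\psi(1-\langle a,u\rangle).$$
The starting point is $0$.

The function $F$ is convex and nonnegative. It vanishes at the point given by
$$u_i=-n^{-1/2}-(n-i)n^{-3/2}\quad(i\le n),\qquad\langle a,u\rangle=1 .$$
At this point $\sum_{i\le n}u_i^2\le4$ and $2\le u_{n+1}\le3$, so its norm is less than $4$.

The Hessian of $Q$ has norm at most $4+3/(2n)\le5$, and that of $F$ has norm at most $5+3\epsilon\le6$. The Lipschitz constant of $\nabla^2F$ is at most $6n^{-1/2}+6\cdot2^{3/2}\epsilon\le8$. Hence
$$f(w)=\frac{LR^2}{512}F(4w/R),\qquad w_0=0,$$
belongs to $\mathcal F_{\rm H}(L,R)$. This rescaling multiplies all weights of a run by one positive number. It therefore suffices to show that $F(x_T)\ge\epsilon/2$ for every run on $F$ with warmup length at most $W$.

**The end of the chain stays active.** We claim that for $t<\min\{n,T\}$, the coordinates $t+1,\dots,n$ of $x_t$ are equal and nonnegative. This is clear for $t=0$.

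Suppose that the claim holds for all $s<t$. At such an $x_s$, the two chain terms containing $u_i$ have opposite derivatives when $s+2\le i<n$. Also,
$$\partial_nQ(x_s)=-n^{-3/2}+n^{-3/2}\psi'\big(1+\sqrt n\,(x_s)_n\big)=0 .$$
Thus $\partial_iQ(x_s)=0$ for $s+2\le i\le n$. The gradient of the other term of $F$ is a nonpositive multiple of $a$. So the coordinates $t+1,\dots,n$ of $\nabla F(x_s)$ are equal and nonpositive for each $s<t$. Since $P_{t,s}\ge0$, the claim holds for $t$.

**The output makes no progress along $a$.** The chain terms are invariant under translation along $a$. Therefore
$$\langle\nabla F(u),a\rangle=n^{-2}\psi'(1+\sqrt n\,u_n)-2\epsilon\,\psi'(1-\langle a,u\rangle).$$
Let $d_s=\langle\nabla F(x_s),a\rangle$. By the claim,
$$d_s\ge\frac1{4W^2}-\frac1{4WT}\ge0\quad(s<2W),\qquad d_s\ge-\frac1{4WT}\quad(\text{all } s). \tag{15}$$

Consider the partial sums $A_k=\sum_{s=W-1}^kd_s$ for $W-1\le k<T$. If $k<2W$, every term is nonnegative. If $k\ge2W$, then
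$$A_k\ge\frac{W+1}{4W^2}-\frac{T}{4WT}>0 .$$
Set $P_{T,T}=0$. Summation by parts gives
$$-\langle a,x_T\rangle=\sum_{s<W-1}P_{T,s}d_s+\sum_{k=W-1}^{T-1}(P_{T,k}-P_{T,k+1})A_k\ge0 .$$
Hence $F(x_T)\ge\epsilon\psi(1)=1/(16WT)$. Multiplying by $LR^2/512$ proves the theorem. ∎

### C.2 Proof of Theorem 4

By rescaling, we may assume $L=1$ and $R=2$. This leaves $S$ unchanged. For $0\le\epsilon\le G\le1/12$, the instance
$$F(x)=G\psi(x)+\epsilon\psi(-x),\qquad w_0=2,$$
belongs to $\mathcal F_{\rm H}(1,2)$. Its minimum value is $0$. We have $-\epsilon\le F'\le G$ everywhere, and $F'=G$ on $[1,\infty)$. We will choose $G$ and $\epsilon$ so that
$$F(w_T)\ge2^{-15}\min\{1,\,1/(SH_T)\}.$$

Put $\tau=\tau_T\le T$. The sequence $\tau_j$ is non-decreasing and concave, with $\tau_0=0$. So for $j\le T$,
$$j\tau/T\le\tau_j\le\min\{j,\tau\}. \tag{16}$$

**Case 1: $\tau\le2^{14}S$ (the method moves too slowly).** Take $\epsilon=0$ and $G=\min\{1/12,1/(\tau H_T)\}$. By (4), $w_T\ge2-G\tau H_T\ge1$. Thus $F(w_T)\ge G/2$, which suffices.

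**Case 2: $\tau>2^{14}S$ (the method overshoots).** Let $m\le W-1$ attain the minimum in Definition 2. Then
$$S\eta_m\ge\max\{H_m,1/S\}.$$
Set $j=\lceil\sqrt{\tau S}\rceil$ and $k=m+j$. Since $\eta\le4$, we have $S\ge1/2$. Hence $j\le2\sqrt{\tau S}\le\tau/64$, and $k\le3T/4$. Monotonicity of the schedule gives $H_k\ge j\eta_m$, so
$$jH_k\ge\tau S\eta_m\ge\max\{\tau H_m,\ \tau/S\}.$$
Choose
$$G=\frac1{2jH_k},\qquad\epsilon=\frac1{32jH_T}.$$
These values satisfy $\epsilon\le G\le2^{-15}$.

Consider the query point at a time $t<k$. By (4) and (16), it gives $g_s$ a weight of at most $\tau\eta_s$ when $s<m$, and at most $j\eta_s$ when $s\ge m$. Its total weight is at most $\tau H_m+jH_k\le1/G$. The query point therefore lies in $[1,\infty)$, and $g_t=G$.

For $s<k$, (16) gives $\tau_{T-s}\ge\tau/4$. Using $g_s\ge-\epsilon$ for the remaining steps, and then $\tau/j\ge64$, we obtain
$$w_T\le2-\frac\tau4GH_k+\epsilon\tau H_T=2-\frac{3\tau}{32j}\le-\frac\tau{16j}\le-4 .$$
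Consequently
$$F(w_T)\ge\frac{\epsilon\tau}{32j}=\frac\tau{2^{10}j^2H_T}\ge\frac1{2^{12}SH_T}.\qquad∎$$

## D Proof for Section 4.3

### D.1 Lower Bounds in Theorem 5

The instance of Theorem 3 with $L=K_0$ satisfies (1) and gives the term $K_0R^2/(WT)$. Its initial gap is at most $K_0R^2/W^2$, because $F(0)\le W^{-2}$. In part 2 this gap is at most $\Delta$, provided $C_\rho\ge1$. It remains to obtain the second term in part 1, and we may assume $K_\rho>0$.

Fix an integer $r\ge\max\{1,\rho/(1-\rho)\}$, and define the convex increasing function
$$\chi(x)=\int_0^x\Big(\frac s{1+s}\Big)^rds,\qquad x\ge0 .$$
It satisfies $x\chi''(x)\le r\chi'(x)$ and $\chi'(x)=O_\rho(\chi(x)^\rho)$. For $x\le1$, the latter bound follows from $\chi'(x)\le x^r$, $\chi(x)\ge2^{-r}x^{r+1}/(r+1)$ and $(r+1)\rho\le r$. For $x\ge1$, it follows from $\chi'\le1$.

Let $\phi\ge0$ be a convex $C^2$ function with $\|\nabla^2\phi\|\le5$. Then $\|\nabla\phi\|^2\le10\phi$. For any $h>0$, the convex function $\Gamma=h\chi(\phi/h)$ therefore satisfies
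$$\|\nabla^2\Gamma\|\le5(1+2r)\chi'(\phi/h)=O_\rho\big((\Gamma/h)^\rho\big). \tag{17}$$

In the notation of Appendix C.1, put $h=n^{-2}/2$ and
$$F_\rho(u)=h\chi(Q(u)/h)+2^{-r}\epsilon\,\chi\big(\psi(1-\langle a,u\rangle)\big).$$
This function is convex and nonnegative, and it has the same zeros as $F$. Apply (17) to each term, using $c\le c^\rho$ for the coefficient $c=2^{-r}\epsilon\le1$. This gives $\|\nabla^2F_\rho\|=O_\rho(W^{2\rho}F_\rho^\rho)$.

The gradient of $F_\rho$ is $\chi'(Q/h)\nabla Q-\xi a$ for some $\xi\in[0,2^{-r}\epsilon]$. The claim about the end of the chain therefore holds with the same proof. When $u_n\ge0$, we have $Q(u)\ge h$ and so $\chi'(Q/h)\ge2^{-r}$. Thus (15) holds with its bounds multiplied by $2^{-r}$. As before, $\langle a,x_T\rangle\le0$, and
$$F_\rho(x_T)\ge2^{-r}\epsilon\,\chi(1/2)=\Omega_\rho(1/(WT)).$$

Finally, let $f(w)=\Lambda F_\rho(4w/R)$ with $\Lambda=c_\rho(K_\rho R^2/W^{2\rho})^{1/(1-\rho)}$. For a small enough $c_\rho>0$, we have $\|\nabla^2f\|\le K_\rho f^\rho$. The error is $\Omega_\rho(\Lambda/(WT))$, which is the required term. ∎

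### D.2 Upper Bounds in Theorem 5

For $h>0$, put $L(h)=K_0+K_\rho(3h)^\rho$. This number bounds the Hessian on the convex set $\{f-f^\star\le3h\}$.

**Localization.** Start from a point with gap at most $h$. Run (NAG) with zero initial velocity, step $1/L$ for $L=L(h)$, and any momentum parameters $\beta_t\in[0,1]$. This includes the classical scheme, for which $\beta_t=(t-1)/(t+2)$ when $t\ge1$. We claim that (10) holds at every step, with $\sigma=0$.

For a point $x$ and a vector $v$, let
$$q(s)=f(x)-f^\star+s\langle\nabla f(x),v\rangle+\frac L2s^2\|v\|^2 .$$
If $q\le2h$ on $[0,1]$, then $f(x+sv)-f^\star\le q(s)$ on $[0,1]$. Indeed, Taylor's bound is valid up to the first time the gap reaches $3h$, so there is no such time.

Taking $v=-\nabla f(x)/L$ proves the descent inequality (10) from every $x$ with gap at most $2h$. It also gives $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$ at such points.

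Now suppose that $E_t=2\Delta_t+L\|v_t\|^2\le2h$, as is true for $t=0$. For $x=w_t$ and $v=\beta_tv_t$, we have
$$q(s)\le\Delta_t+\frac{\|\nabla f(w_t)\|^2}{2L}+L\|v_t\|^2\le E_t\le2h .$$
Thus $y_t$ has gap at most $2h$, and (10) holds. Then (11), with $\theta=1-\beta_t$, gives $E_{t+1}\le E_t$. This proves the claim.

Inequalities (11) and (12) use smoothness only through (10). Hence (14) and Lemma 4 apply with $L=L(h)$. For $k=0$ in (14), note that a point within $R$ of $w^\star$ with gap at most $h$ also has gap at most $L(h)R^2/2$.

**The method.** Let $\Delta$ bound the initial gap. When $\rho<1$, such a bound follows from $\Delta_0\le\frac12R^2(K_0+K_\rho\Delta_0^\rho)$. Fix a target $\bar h>0$.

For $h=\Delta,\Delta/2,\dots$, as long as $h>\bar h$, restart the classical scheme with $L=L(h)$ and run it for $\lfloor2R\sqrt{L(h)/h}\rfloor$ steps. By (14), each stage lowers the gap bound from $h$ to $h/2$ and ends within $R$ of $w^\star$. We will choose $\bar h$ so that these stages take at most $W/2$ steps in total. This total is an integer, so it is at most $W-1$.

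Let $h\le\min\{\Delta,\bar h\}$ be the final gap bound. Spend the remaining steps, at least $T/2$ of them, on (NAG) with step $1/L(h)$ and
$$\theta=\min\Big\{1,\ \frac1R\sqrt{2h/L(h)}\Big\}.$$
The warmup length is at most $W$, and (8) holds with $b=1/L(h)$. By Lemma 4, the error is at most
$$43R\sqrt{hL(h)}/T. \tag{18}$$

**The case $\rho<1$.** Let $\bar h$ be $A$ times the bracket in part 1. Then
$$R^2L(\bar h)/\bar h\le W^2(A^{-1}+3A^{\rho-1}).$$
Summing two geometric series bounds the total length of the stages by $O_\rho(R\sqrt{L(\bar h)/\bar h})$. For a large enough $A=A(\rho)$, this total is at most $W/2$, and also $R\sqrt{L(\bar h)/\bar h}\le W$. Since $h\le\bar h$, (18) is at most $43\bar hW/T$, as required.

**The case $\rho\ge1$.** Let $\bar h=1600K_0R^2/W^2$. The stages with $L(h)\le2K_0$ take at most $10R\sqrt{K_0/\bar h}=W/4$ steps in total. There are $O_\rho(\ln(e+K_\rho\Delta^\rho/K_0))$ other stages, each of length $O_\rho(R\sqrt{K_\rho\Delta^{\rho-1}})$. For a large enough $C_\rho$, they also take at most $W/4$ steps, and the final $h$ satisfies
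$$R\sqrt{hL(h)}\le R\sqrt{K_0\bar h}+\bar hR\sqrt{3^\rho K_\rho\Delta^{\rho-1}}\le\bar hW .$$
Thus (18) is $O(K_0R^2/(WT))$. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 6

By Appendix B.1, the schedule $\eta_t$ satisfies (8) with $b=\theta^2/L$. Since $\lambda\le1$, so does the schedule $\lambda\eta_t$. Take expectations in (11) and (12), and apply Lemma 3 to $\mathbb EZ_t$, $\mathbb EU_t$ and $\mathbb EE_t$. This gives
$$\frac{\theta\lambda}{10}\sum_{t<T}\eta_t\,\mathbb EE_t\le\frac32\theta^2R^2+6\lambda^2\eta\sigma^2H_T .$$
Since $E_t\ge2\Delta_t$, Jensen's inequality and the choice of $\lambda$ yield
$$\mathbb Ef(\bar w)-f^\star\le\frac{15\theta R^2}{2\lambda H_T}+\frac{30\lambda\eta\sigma^2}\theta\le\frac{15\theta R^2}{2H_T}+30\sigma R\sqrt{\frac\eta{H_T}} .$$
The theorem follows from $\theta\le10/S$ and $H_T\ge\eta T/2$. ∎

### E.2 Proof of Corollary 1

Exact gradients satisfy the variance bound. Theorem 3 with $T=N/B$ therefore forces
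$$2^{-13}\frac{LR^2B}{WN}\le\frac{C\sigma R}{\sqrt N},$$
which is part 1.

For part 2, a batch has variance at most $\sigma^2/B$. Theorem 6 and Lemma 2, with $\eta=1/L$, give expected error
$$O\Big(\frac{LR^2B\ln W}{WN}+\frac{\sigma R}{\sqrt N}\Big).$$
The assumed bound on $B$ makes the first term no larger than the second. ∎
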